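# From Weighting to Dominance: An Efficient Estimator That Beats IPW at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider off-policy evaluation for contextual bandits with a known logging policy. Estimators that model how rewards vary with the logging probabilities often beat inverse probability weighting (IPW) in experiments, but their guarantees are asymptotic or carry remainder terms. We determine when the improvement can be made exact. Let $\kappa$ be the infimum, over contexts, of the probability of logging an action that the target policy never uses. For real-valued rewards there are only two possibilities. If $\kappa>0$, an explicit nonparametric weighting estimator has mean squared error at most that of IPW for every sample size and every distribution, and it is also semiparametrically efficient. No overlap, smoothness or boundedness is needed. If $\kappa=0$, no other estimator dominates IPW. Given the contexts, our estimator secures a known fraction of the gain of the best working model on every instance. For deterministic targets we bound this fraction for all estimators, and for large action spaces with balanced leverage we find its exact limit. The critical model dimension is the square root of the effective sample size. Finally, for binary rewards, a model-assisted estimator extends dominance and efficiency to targets that use every action.

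## 1 Introduction

Off-policy evaluation asks how well a target policy would perform, given a log produced by another policy. The log contains the reward of the chosen action only. The standard baseline is IPW (Horvitz and Thompson, 1952), which is unbiased but noisy. The doubly robust (DR) estimator adds a reward model (Robins et al., 1994; Dudík et al., 2011). It helps when the model is accurate and can hurt when it is not.

Zhu (2026) proposed nonparametric weighting (NW), which regresses target-weighted rewards on logging probabilities, together with a model-assisted version. Both perform well in that paper's experiments, and NW is put forward as a standard alternative to IPW. The accompanying theory gives convergence rates but no comparison with IPW.

This raises a basic question. Fitting a model adds variance, and that cost remains when there is nothing to learn. Can a fitted estimator be better than IPW to first order without being worse on any instance, at any sample size?

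In this paper, we answer this question for real-valued rewards and every pair of policies (Theorem 3.2). Either IPW is admissible, or it is dominated by an efficient estimator. The second case includes every deterministic target whose action is logged with probability bounded away from one. The construction adds one regressor to the NW model and shrinks the estimate slightly. It satisfies an oracle inequality with no remainder (Proposition 3.1), and we determine how large a model such an inequality can allow (Proposition 3.3).

We then incorporate reward models. This yields an estimator that dominates DR given the contexts, and an extension to discrete rewards (Proposition 4.1), which Zhu (2026) lists as an open direction.

## 2 Off-policy Evaluation

Let $\mathcal X$ be a Borel subset of a Euclidean space, $\mathcal A$ a set of $K\ge2$ actions, and $\mathcal R\subseteq\mathbb R$ a reward space. The logging policy $p(a|x)>0$ and the target policy $\pi(a|x)$ are known. Pairs $(x_i,r_i)\in\mathcal X\times\mathcal R^K$ are drawn independently from an unknown law $\mathcal D$. Given $x_i$, the action $a_i\sim p(\cdot|x_i)$ is independent of $r_i$. An estimator is any real function of the log $\{x_i,a_i,r_{ia_i}\}_{i=1}^n$.

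Write $p_{ia}=p(a|x_i)$, $\pi_{ia}=\pi(a|x_i)$ and $w_{ia}=\pi_{ia}/p_{ia}$. Define the *score* and its conditional means by
$$Z_i=w_{ia_i}r_{ia_i},\qquad m(x,a)=\mathbb E[Z|x,a],\qquad v(x)=\mathbb E[Z|x].$$
We allow every $\mathcal D$ with $\mathbb EZ^2<\infty$, that is, every law under which IPW has finite risk. The policy value is $V^\pi=\mathbb EZ$. The value on the logged contexts is $\bar V^\pi=n^{-1}\sum_iv_i$, where $v_i=v(x_i)$. The corresponding risks are
$$\mathrm{MSE}(T)=\mathbb E(T-V^\pi)^2,\qquad R(T)=\mathbb E[(T-\bar V^\pi)^2\mid x_1,\dots,x_n].$$

Three estimators serve as benchmarks.

- **IPW.** $\hat V_{\rm ipw}=n^{-1}\sum_iZ_i$. We write $R_{\rm ipw}=R(\hat V_{\rm ipw})$.
- **DR.** For a reward model $\hat\mu$, $\hat V_{\rm dr}=n^{-1}\sum_i[Z_i-w_{ia_i}\hat\mu_{ia_i}+\sum_a\pi_{ia}\hat\mu_{ia}]$.
- **Oracle DR.** $\hat V_*=n^{-1}\sum_i[Z_i-m(x_i,a_i)+v_i]$. Its variance is $\sigma_*^2/n$, where $\sigma_*^2=\operatorname{Var}v(x)+\mathbb E\operatorname{Var}(Z|x,a)$ is the semiparametric efficiency bound (Robins et al., 1994).

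An estimator $T$ *dominates IPW* if $\mathrm{MSE}(T)\le\mathrm{MSE}(\hat V_{\rm ipw})$ for every $\mathcal D$. A sequence $T_n$ is *efficient* if $n\,\mathbb E(T_n-\hat V_*)^2\to0$ for every $\mathcal D$. Efficiency implies $n\,\mathrm{MSE}(T_n)\to\sigma_*^2$ and $\sqrt n(T_n-V^\pi)\Rightarrow\mathcal N(0,\sigma_*^2)$.

Finally, define
$$q(x)=\sum\nolimits_{a:\,\pi(a|x)>0}p(a|x),\qquad \kappa=\inf\nolimits_x\,(1-q(x)).$$
For a deterministic target, $q_i=q(x_i)$ is the logging probability of the target action. We impose no lower bound on it.

## 3 Nonparametric Framework of Policy Evaluation

In this section $\mathcal R=\mathbb R$. The construction assumes $\kappa>0$. In statements conditional on the contexts, $\kappa$ may be replaced by $1-\max_iq_i$.

### 3.1 Nonparametric Model Framework

Following Zhu (2026), we use a working model $\pi_{ia}r_{ia}\approx B_{ia}^\top\beta$, where $B_{ia}\in\mathbb R^{d+1}$ has coordinates $0,\dots,d$. The model is never assumed correct. Coordinates $1,\dots,d$ are arbitrary functions of the contexts and the action, such as splines in $p_{ia}$. Coordinate $0$ is the *odds regressor*
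$$B_{ia}^{(0)}=\frac{I_{ia}\,p_{ia}}{1-q_i},\qquad I_{ia}=\mathbf 1\{\pi_{ia}>0\}.$$

Define
$$c_{ia}=\frac{B_{ia}}{p_{ia}}-\sum_{a'}B_{ia'},\qquad c_i=c_{ia_i},\qquad \Sigma=\sum_{i,a}p_{ia}c_{ia}c_{ia}^\top .$$
Each $c_i$ has conditional mean zero. Its coordinate $0$ is $(I_i-q_i)/(1-q_i)$, where $I_i=I_{ia_i}$.

Let $\Lambda\succeq0$ be a penalty matrix, such as a $P$-spline penalty, with $\Sigma+\Lambda$ invertible. An oracle that knew the best coefficient would attain the penalized risk
$$R_{\rm or}=\min_\beta\Big\{R\Big(n^{-1}\sum\nolimits_i(Z_i-\beta^\top c_i)\Big)+n^{-2}\beta^\top\Lambda\beta\Big\}\le R_{\rm ipw}.$$
The analysis depends on a leverage and an effective sample size, both computable without the rewards:
$$h=\max_{i,a}c_{ia}^\top(\Sigma+\Lambda)^{-1}c_{ia},\qquad N=(\Sigma+\Lambda)_{00}=\sum_i\frac{q_i}{1-q_i}+\Lambda_{00}.$$

### 3.2 Nonparametric Weighting for Policy Evaluation

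**Algorithm 1. Shrunken nonparametric weighting (SNW).**

- **Input:** The basis $B$, the penalty $\Lambda$, and $\delta\ge0$.
- **Step 1:** For each $i$, compute $\hat\beta_{-i}=(\Sigma+\Lambda)^{-1}\sum_{j\ne i}c_jZ_j$ and $\hat f_{ia}=B_{ia}^\top\hat\beta_{-i}$.
- **Step 2:** Return
$$\hat V_{\rm snw}=\frac1{n(1+\delta)}\sum_i\Big[\sum_a\hat f_{ia}+\frac{\pi_{ia_i}r_{ia_i}-\hat f_{ia_i}}{p_{ia_i}}\Big].$$

Rearranging gives
$$\hat V_{\rm snw}=\frac1{n(1+\delta)}\sum_j\Big(1-\sum_{i\ne j}c_i^\top(\Sigma+\Lambda)^{-1}c_j\Big)Z_j .$$
Like NW, this is a weighted sum of rewards whose weights do not depend on the rewards. It differs from NW in the odds regressor, the variance-targeted leave-one-out fit with its residual correction, and the shrinkage.

### 3.3 Error Analysis

**Proposition 3.1.** *Fix the contexts and suppose $2h/\kappa\le\delta\le N^{-1/2}$. For all reward laws under which the scores have finite variance,*
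$$R(\hat V_{\rm snw})\le(1-\alpha)R_{\rm ipw}+\alpha R_{\rm or},\tag{1}$$
*where $\alpha=(1-\delta^2N)/(1+\delta)^2$. If $\delta>2h/\kappa$ and $R_{\rm ipw}>0$, the inequality is strict.*

The condition can be met for every basis and every $n$: take $\Lambda$ to be a large multiple $\lambda$ of the identity, so that $h=O(\lambda^{-1})$ and $N=O(\lambda)$. With no penalty, fixed $\kappa$, $h=O(d/N)$ and $d=o(\sqrt N)$, the choice $\delta=2h/\kappa$ gives $\alpha=1-O(d^2/N)$.

The mechanism is as follows. Fitting inflates the variance by a factor $1+O(h)$. Shrinkage removes this inflation at the cost of a squared bias of about $\delta^2(\bar V^\pi)^2$. The odds regressor guarantees $R_{\rm ipw}-R_{\rm or}\ge(\bar V^\pi)^2/N$. So whenever the bias is large, the gain from the model is large enough to cover it.

We now state the main result.

**Theorem 3.2.** *Let $\mathcal R=\mathbb R$, and let $p$ and $\pi$ be any policies as in Section 2.*

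*(a) If $\kappa>0$, there are choices of $(B,\Lambda,\delta)$, not depending on $\mathcal D$, for which $\hat V_{\rm snw}$ is efficient and*
$$\mathrm{MSE}(\hat V_{\rm snw})\le\mathrm{MSE}(\hat V_{\rm ipw})\qquad\text{for every }n\ge1\text{ and every }\mathcal D.$$
*The inequality is strict whenever its right side is positive.*

*(b) If $\kappa=0$, then for every $n$, the only estimator that dominates IPW is IPW itself.*

*(c) Whatever the value of $\kappa$, the only unbiased estimator that dominates IPW is IPW itself.*

Thus, whenever IPW can be uniformly improved at all, it can be uniformly improved by an estimator that reaches the efficiency bound. Part (c) shows that bias is unavoidable. To obtain efficiency, the basis in part (a) uses the contexts as well as the logging probabilities.

### 3.4 Limits on the Size of the Model

How large can the fraction $\alpha$ be? Let $\pi$ be deterministic, let the basis vanish off the target action, and take $\Lambda=0$. Fix distinct contexts, so that each record may have its own reward law. Let $\alpha^*$ be the supremum of those $\alpha\in[0,1]$ for which *some* estimator, linear or not, satisfies (1) for all reward laws. Define
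$$\Phi(t)=\frac{4\sqrt{1+2t}}{(1+\sqrt{1+2t})^2},$$
which decreases from $1$ to $0$ on $[0,\infty)$.

**Proposition 3.3.** *(a) For every such problem,*
$$\alpha^*\le\Phi\Big(\frac d{(1+h)\sqrt N}\Big).$$

*(b) Along any sequence of such problems with $N\to\infty$, $\max_iq_i\to0$, $hN/d\to1$ and $d/\sqrt N\to t\in(0,\infty)$, we have $\alpha^*\to\Phi(t)$.*

One always has $h\ge(d+1)/N$, so the condition $hN/d\to1$ says that leverage is balanced. The condition $\max_iq_i\to0$ describes large action spaces.

The threshold itself needs neither condition. Suppose $N\to\infty$, $\kappa$ is bounded below and $h=O(d/N)$. Then Propositions 3.1 and 3.3(a) show that $\alpha^*\to1$ if and only if $d=o(\sqrt N)$, and that $\alpha^*\to0$ if $d/\sqrt N\to\infty$.

### 3.5 An Illustrative Example

Take uniform logging and a deterministic target, so that $N=n/(K-1)$. Split the contexts into $d+1$ groups of size $\nu$, and let the model be constant on each group. If the target action was logged $M$ times in a group, multiply the IPW weights in that group by
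$$\frac1{1+\delta}\Big(2-\frac{K(M-1)}{\nu-1}\Big),\qquad\text{where }(1+\delta)^2=1+\frac{K+1}{\nu-1}.$$
A direct calculation in the appendix shows that this variant of SNW satisfies (1) with
$$\alpha=(1+\delta)^{-2}\Big(1-\frac{K-3}{\nu-1}-\delta^2N\Big).$$
For $K=26$ and $n=10{,}000$, the formulas give the following values.

| Groups | Fraction guaranteed on every instance | Upper bound for any estimator |
|---|---|---|
| 5 | 0.957 | 0.994 |
| 10 | 0.881 | 0.976 |
| 20 | 0.634 | 0.937 |

## 4 Model-assisted Nonparametric Weighting

Suppose first that a reward model $\hat\mu$ has been fitted on separate data. Apply Algorithm 1 to the residuals $r_{ia}-\hat\mu_{ia}$ and add $n^{-1}\sum_{i,a}\pi_{ia}\hat\mu_{ia}$. Proposition 3.1 then applies with DR in the role of IPW. The result has conditional risk at most $R(\hat V_{\rm dr})$ on every instance, even when $\hat\mu$ is exactly correct.

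Next let $\mathcal R\subseteq[-1,1]$. Restricting the rewards can make dominance possible when $\kappa=0$. With the convention $0/0=0$, define
$$\kappa_{\mathcal R}=1-\sup_{x\in\mathcal X,\ r\in\mathcal R^K}\frac{\big(\sum_a\pi(a|x)r_a\big)^2}{\sum_a\pi(a|x)^2r_a^2/p(a|x)} .$$
The Cauchy–Schwarz inequality gives $\kappa_{\mathcal R}\ge\kappa$.

For binary rewards, the ratio is at most $1-\min_ap(a|x)$ unless $r=(1,\dots,1)$. In that case it equals $1/(1+\chi^2_x)$, where $\chi_x^2$ is the chi-square divergence of $\pi(\cdot|x)$ from $p(\cdot|x)$. Hence $\kappa_{\mathcal R}>0$ whenever $p(a|x)$ and $\chi^2_x$ are bounded away from zero.

Let $\hat\mu_{ia}\in[-1,1]$ be the prediction at $(x_i,a)$ of any learner trained on the first $i-1$ records. For a level $W\ge1$, put
$$J_i=\mathbf 1\{\max\nolimits_aw_{ia}\le W\},\qquad u_i=J_i\Big(w_{ia_i}\hat\mu_{ia_i}-\sum\nolimits_a\pi_{ia}\hat\mu_{ia}\Big).$$
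Let $\hat V^W_{\rm dr}=n^{-1}\sum_i(Z_i-u_i)$. If all weights are at most $W$, this is the sequentially fitted DR estimator.

**Algorithm 2. Shrunken model-assisted weighting (SMW).**

- **Input:** The learner and $W$. Set $\eta=1/(18W^2)$, $\gamma=\kappa_{\mathcal R}^2/(18n)$ and $\delta=\kappa_{\mathcal R}/n$.
- **Step 1:** Let $\tau$ be the first $i$ with $\sum_{j\le i}J_jZ_j^2\ge W^2$, or $n$ if there is none. Set $\lambda_i=0$ for $i\le\tau$.
- **Step 2:** For $i>\tau$, set
$$\lambda_i=\frac{\gamma e^{\eta L_{i-1}}}{1+\gamma e^{\eta L_{i-1}}},\qquad\text{where } L_i=\sum_{\tau<j\le i}\big[Z_j^2-(Z_j-u_j)^2\big].$$
- **Step 3:** Return $\hat V_{\rm smw}=\sum_i(Z_i-\lambda_iu_i)/(n(1+\delta))$.

### 4.1 Error Analysis

**Proposition 4.1.** *Let $\mathcal R\subseteq[-1,1]$.*

*(a) If $\kappa_{\mathcal R}>0$, then for every learner and all $W$, $n$ and $\mathcal D$,*
$$\mathrm{MSE}(\hat V_{\rm smw})\le\min\Big\{\mathrm{MSE}(\hat V_{\rm ipw}),\ \ \mathrm{MSE}(\hat V^W_{\rm dr})+\frac{20W^2\log(1+18n/\kappa_{\mathcal R}^2)}{n^2}\Big\}.$$
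*With $W=n^{1/4}$, there is a learner for which $\hat V_{\rm smw}$ is efficient.*

*(b) Suppose $0\in\mathcal R$, and that some $x$, $r\in\mathcal R^K$ and $\beta\ne0$ satisfy $\pi(a|x)r_a=\beta p(a|x)$ for all $a$. Then no sequence of estimators dominating IPW is efficient.*

The relation in (b) is the noiseless form of the working model under which IPW is the best linear predictor (Little, 2004; Zhu, 2026, Case 1). It holds exactly when the ratio defining $\kappa_{\mathcal R}$ equals one. So when $0\in\mathcal R$ and the supremum is attained, dominance and efficiency are compatible if and only if the reward space rules that model out.

## 5 Related Work

Godambe and Joshi (1965) proved that the Horvitz–Thompson estimator is admissible among unbiased estimators of a finite population total. Theorem 3.2(c) adapts their induction to random contexts. It is also classical that this estimator is admissible for fixed-size designs, and that multiplying it by a constant improves it when the sample size is random (see Cassel et al., 1977). That improvement leaves the asymptotic variance unchanged. Shrinkage of order $N^{-1/2}$ appears in the minimax binomial estimator of Hodges and Lehmann (1950). Our proof of Theorem 3.2(b) uses their differential-inequality method (Hodges and Lehmann, 1951).

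Choosing regression coefficients to minimize variance is an established idea (Montanari, 1987; Farajtabar et al., 2018). Lin (2013), Khan and Ugander (2021) and Cohen and Fogarty (2024) show that suitable adjustments do no harm asymptotically. Jeunen and Gupta (2026) show that the optimal additive baseline is no worse than self-normalization, up to an $O(n^{-2})$ remainder.

Leave-one-out adjustment is studied by Wu and Gagnon-Bartsch (2018). The closest construction to ours is the leave-one-out ridge estimator of Abadie et al. (2025), who derive its exact variance. It is unbiased and pays an additional variance term for fitting. To our knowledge, no earlier work combines exact dominance over IPW with efficiency, characterizes when this is possible, or identifies the curve $\Phi$.

Step 2 of Algorithm 2 is exponentially weighted averaging (Kivinen and Warmuth, 1999). Protecting one expert by giving it almost all the initial weight is a known device in online learning (Even-Dar et al., 2008). Here, the delayed start and the shrinkage remove the remaining regret against IPW.

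## 6 Conclusion

For real-valued rewards, IPW is either admissible or dominated at every sample size by an efficient weighting estimator. Which case holds can be read from the two policies. For deterministic targets and balanced bases, almost all of the oracle gain can be guaranteed exactly when $d=o(\sqrt N)$.

The analysis has limitations. The logging probabilities are assumed known, and the results concern modifications of NW, not the original estimator. Dominance over DR is proved only given the contexts. For bounded rewards, we leave open the case in which $\kappa_{\mathcal R}=0$ but the supremum is not attained. Extensions to estimated logging policies and to policy optimization are natural next steps.

## Appendix

When the contexts are fixed, all moments are conditional on them, and we write
$$S_i=\operatorname{Var}Z_i,\qquad S=\sum\nolimits_iS_i=n^2R_{\rm ipw},\qquad\theta=\sum\nolimits_iv_i,\qquad G=n^2(R_{\rm ipw}-R_{\rm or}).$$
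Since $Z_i=I_iZ_i$, the Cauchy–Schwarz inequality gives $v_i^2\le q_i\mathbb EZ_i^2$. Hence
$$\mathbb EZ_i^2\le\frac{S_i}{1-q_i},\qquad v_i^2\le\frac{q_i}{1-q_i}S_i.\tag{2}$$
If $\mathbb ET_0=\theta$, then
$$n^2R\Big(\frac{T_0}{n(1+\delta)}\Big)=\frac{\operatorname{Var}T_0+\delta^2\theta^2}{(1+\delta)^2}.\tag{3}$$

### The Proof of Proposition 3.1

Let $C_i=(\Sigma+\Lambda)^{-1/2}c_i$ and $\Sigma_i=\mathbb EC_iC_i^\top$. Then $\mathbb EC_i=0$, $|C_i|^2\le h$ and $\sum_i\Sigma_i\preceq \mathrm{Id}$. Put $b_i=\mathbb E[C_iZ_i]$ and $b=\sum_ib_i$.

Minimizing the quadratic that defines $R_{\rm or}$ gives $G=|b|^2$. Coordinate $0$ of $c_i$ equals one whenever $Z_i\neq0$. So coordinate $0$ of $(\Sigma+\Lambda)^{1/2}b$ is $\theta$, and the Cauchy–Schwarz inequality gives
$$\theta^2\le NG.\tag{4}$$

Let $T_0=n(1+\delta)\hat V_{\rm snw}$ and $U_j=C_jZ_j-b_j$. Then
$$T_0=\sum_i\big[Z_i-C_i^\top b+C_i^\top b_i\big]-\sum_{i<j}\big(C_i^\top U_j+C_j^\top U_i\big).$$
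Each term of the second sum has mean zero given any single record. These terms are therefore uncorrelated with each other and with the first sum, and $\mathbb ET_0=\theta$.

For the first sum, we have
$$\sum_i\operatorname{Var}(Z_i-C_i^\top b)\le S-2|b|^2+|b|^2=S-G.$$
Also $|b_i|^2\le hS_i$, so $\sum_i\operatorname{Var}(C_i^\top b_i)\le h^2S$. The first sum thus has variance at most
$$(\sqrt{S-G}+h\sqrt S)^2\le S-G+(2h+h^2)S.$$

By (2), the second sum has variance at most
$$2\sum_{i\ne j}\mathbb E[U_j^\top\Sigma_iU_j]\le2\sum_j\mathbb E|U_j|^2\le2h\sum_j\mathbb EZ_j^2\le\frac{2h}\kappa S.$$
Adding the two bounds and using $\kappa\le1$ gives
$$\operatorname{Var}T_0\le(1+2h/\kappa)^2S-G.\tag{5}$$
By (3), (4) and (5),
$$n^2R(\hat V_{\rm snw})\le\frac{(1+2h/\kappa)^2}{(1+\delta)^2}S-\frac{1-\delta^2N}{(1+\delta)^2}G .$$
Both claims follow. ∎

### A Criterion for Efficiency

**Lemma A.** *Let $\tilde V_n=n^{-1}\sum_i(Z_i-\zeta_i)$. Suppose each $\zeta_i$ is a square-integrable function of $(x_i,a_i)$ and the other records, with mean zero given $x_i$ and the other records. Then*
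$$n\,\mathbb E(\tilde V_n-\hat V_*)^2=n\operatorname{Var}\tilde V_n-\sigma_*^2 .$$
*If $\limsup n\operatorname{Var}\tilde V_n\le\sigma_*^2$ for every $\mathcal D$, and $0\le\delta_n=o(n^{-1/2})$, then $\tilde V_n/(1+\delta_n)$ is efficient.*

*Proof.* Let $c_i^*=m(x_i,a_i)-v_i$ and $\psi_i=Z_i-c_i^*-V^\pi$. Then
$$\hat V_*-V^\pi=n^{-1}\sum_l\psi_l,\qquad \tilde V_n-\hat V_*=n^{-1}\sum_i(c_i^*-\zeta_i).$$
For $l\ne i$, averaging over $a_i$ gives $\mathbb E[(c_i^*-\zeta_i)\psi_l]=0$. The same holds for $l=i$, because $\mathbb E[\psi_i|x_i,a_i]=v_i-V^\pi$ does not depend on $a_i$. This proves the identity. The last claim follows since $n\delta_n^2\,\mathbb E\tilde V_n^2\to0$. ∎

### The Proof of Theorem 3.2

**(a)** Enumerate as $\Gamma_1,\Gamma_2,\dots$ the products of a box with rational endpoints and a single action. Their indicators span a dense subspace of $L^2$ under every law on $\mathcal X\times\mathcal A$. Take
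$$B_{ia}^{(k)}=p_{ia}\mathbf 1\{(x_i,a)\in\Gamma_k\},\qquad 1\le k\le d=\lfloor n^{1/8}\rfloor,$$
and set
$$A_n=\frac{2(d+\kappa^{-2})}\kappa,\qquad\lambda_n=8A_n^2n^{2/3},\qquad\Lambda=\lambda_n\mathrm{Id},\qquad\delta=\frac1{4A_nn^{2/3}}.$$

For all contexts we have $|c_{ia}|^2\le d+\kappa^{-2}$, so $2h/\kappa\le A_n/\lambda_n=\delta/2$. Also $N\le n/\kappa+\lambda_n$ and $A_n^2\kappa\ge4$, so $\delta^2N\le n^{-1/3}\le1$. Thus Proposition 3.1 applies to every realization of the contexts.

The number $\delta$ is not random, and $\mathbb E[\hat V_{\rm snw}|x_1,\dots,x_n]=\bar V^\pi/(1+\delta)$. Expanding the square gives
$$\mathrm{MSE}(\hat V_{\rm snw})=\mathbb ER(\hat V_{\rm snw})+\frac{1-\delta}{1+\delta}\operatorname{Var}\bar V^\pi\le\mathbb ER_{\rm ipw}+\operatorname{Var}\bar V^\pi=\mathrm{MSE}(\hat V_{\rm ipw}).$$
The inequality is strict if either term on its right is positive.

For efficiency, let $\tilde V_n=(1+\delta)\hat V_{\rm snw}$. Fix a finitely supported $\beta$ with $\beta_0=0$. By (5) and the definition of $R_{\rm or}$, for large $n$,
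$$n\operatorname{Var}\tilde V_n\le\operatorname{Var}(Z_1-\beta^\top c_1)+\frac{\lambda_n}{n}|\beta|^2+(2\delta+\delta^2)\operatorname{Var}Z_1.$$
The last two terms vanish in the limit, since $\lambda_n=O(n^{11/12})$ and $\delta\to0$. By the identity in Lemma A with $n=1$, the first term equals
$$\sigma_*^2+\mathbb E(c_1^*-\beta^\top c_1)^2\le\sigma_*^2+\mathbb E\Big(m-\sum\nolimits_k\beta_k\mathbf 1_{\Gamma_k}\Big)^2.$$
By density, $\limsup n\operatorname{Var}\tilde V_n\le\sigma_*^2$. Now apply Lemma A with $\zeta_i=c_i^\top\hat\beta_{-i}$.

**(c)** We use finitely supported laws only. Let $T$ be unbiased and dominate IPW, and put $g=T-\hat V_{\rm ipw}$. Under every such law,
$$\mathbb Eg=0,\qquad\mathbb Eg^2\le-2\,\mathbb E[g\hat V_{\rm ipw}].\tag{6}$$
Averaging $g$ over permutations of the records preserves (6) and leaves $\mathbb E[g\hat V_{\rm ipw}]$ unchanged. If the average vanishes, then so does $g$, by (6). We may therefore assume that $g$ is symmetric.

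Call a pair $o=(x,r)$ a *unit*. Under the law that gives mass $t_i$ to $o_i$ for $i\le n$, the mean $\mathbb Eg$ is a homogeneous polynomial in $t$. It vanishes on the simplex, hence identically. Its coefficient of $t_1\cdots t_n$ gives
$$\mathbb E[g\mid o_1,\dots,o_n]=0\quad\text{for all units }o_1,\dots,o_n.\tag{7}$$

We show by induction on $k\ge0$ that $g$ vanishes on logs with $k$ nonzero scores. Assume this for all smaller counts, and let $\ell$ be a log with exactly $k$ nonzero scores.

Turn each record of $\ell$ into a unit by giving reward zero to the unchosen actions. Call the unit *active* if the record's score is nonzero. An active unit has one possible nonzero score, and an inactive unit has none. Add the inactive unit $(x_1,0)$. Let $\mathcal D_\epsilon$ give mass $\epsilon$ to each active unit and divide the rest equally among the inactive ones.

Condition on $n$ units drawn from $\mathcal D_\epsilon$, at most $k$ of them active. By the induction hypothesis, $g=0$ unless $k$ scores are nonzero. In that event $\hat V_{\rm ipw}$ is determined by the units. So (7) shows that $g\hat V_{\rm ipw}$ has conditional mean zero.

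More than $k$ active units occur with probability $O(\epsilon^{k+1})$, and only finitely many logs are possible. Hence (6) gives $\mathbb Eg^2=O(\epsilon^{k+1})$. The log $\ell$ has probability at least a constant times $\epsilon^k$. Letting $\epsilon\to0$ gives $g(\ell)=0$.

**(b)** Let $T$ dominate IPW, and put $g=T-\hat V_{\rm ipw}$. By the proof of (c), it suffices to show that $T$ is unbiased under each finitely supported law $\mathcal D_0$. Let $V_0$ be the value under $\mathcal D_0$, and let $s^2=1+\operatorname{Var}_{\mathcal D_0}Z$.

Take a real $M$ with $|M|\ge2$. Since $\kappa=0$, some context $x$ satisfies
$$(V_0+M)^2\,\frac{1-q(x)}{q(x)}\le M^{-2}.$$
Let $\mathcal D_1$ be the point mass at this context, with rewards chosen so that every action used by $\pi$ has score $(V_0+M)/q(x)$. Under $\mathcal D_1$, the score has mean $V_0+M$ and variance at most $M^{-2}$.

Generate $\mathcal D_t=(1-t)\mathcal D_0+t\mathcal D_1$ using latent labels $\xi_i\sim\mathrm{Bernoulli}(t)$. Write $Z_i=V_0+M\xi_i+e_i$, so that $\mathbb E[e_i|\xi_i]=0$ and $\mathbb Ee_i^2\le s^2$. The bias $F(t)=\mathbb E_tg$ is a polynomial of degree at most $n$. With bars denoting sample means, differentiating the Bernoulli likelihood gives
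$$t(1-t)F'(t)=n\,\mathbb E_t[g(\bar\xi-t)].$$
Since $T-V^\pi=g+\bar e+M(\bar\xi-t)$, dominance is equivalent to
$$\mathbb E_t(g+\bar e)^2+\frac{2M}n\,t(1-t)F'(t)\le\mathbb E_t\bar e^2.\tag{8}$$
In particular, $2Mt(1-t)F'(t)\le s^2$.

Squared bias is at most the MSE of IPW. Hence $|F|\le s+|M|$ on $[0,1]$, and $|F(1)|\le1/|M|$. Markov's inequality for polynomials of degree $n$ on $[0,1]$ gives $|F'|\le2n^2(s+|M|)$.

Integrate $F'$, using this last bound within $M^{-2}$ of the endpoints and (8) elsewhere. This gives
$$\operatorname{sign}(M)\,\big(F(1)-F(0)\big)\le\frac{s^2\log M^2}{|M|}+\frac{4n^2(s+|M|)}{M^2}.$$
The number $F(0)$ does not depend on $M$. Letting $M\to+\infty$ gives $F(0)\ge0$, and letting $M\to-\infty$ gives $F(0)\le0$. So $T$ is unbiased under $\mathcal D_0$. ∎

### The Proof of Proposition 3.3

Write the basis as $B_{ia}=I_{ia}q_i\phi_i$, so that $c_i=(I_i-q_i)\phi_i$. An invertible change of basis leaves $h$ and $R_{\rm or}$ unchanged. Keeping $N=\sum_iq_i/(1-q_i)$, we may therefore assume by Gram–Schmidt that
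$$\sum_iq_i(1-q_i)\phi_i\phi_i^\top=\mathrm{Id},\qquad\phi_{i0}=\frac1{(1-q_i)\sqrt N}.$$
Then $(1-q_i)^2|\phi_i|^2\le h$, and taking traces gives $d+1\le hN$. Note that $\Phi(t)=1-s_t^2$, where $s_t$ is the root in $[0,1)$ of $2s=t(1-s)^2$.

**(a)** Suppose $T$ satisfies (1) with $\alpha=1-s^2$. Since (1) persists when $\alpha$ decreases, it suffices to treat $0<s<1$.

Give the target action the reward $q_iy_i$, where $y_i\sim\mathcal N(\phi_i^\top\beta,(1-q_i)^{-1})$. Give all other actions reward zero. Then
$$Z_i=I_iy_i,\qquad S=N+|\beta|^2,\qquad G=|\beta|^2,\qquad\theta=\sqrt N\beta_0.$$
So (1) reads $\mathbb E(nT-\theta)^2\le N+s^2|\beta|^2$.

Put independent centered normal priors on the coordinates of $\beta$, with precision $\rho_0$ for coordinate $0$ and $\rho_1$ for the others. The posterior precision is
$$H=\mathrm{Id}+\Delta+\operatorname{diag}(\rho_0,\rho_1,\dots,\rho_1),\qquad\Delta=\sum_i(I_i-q_i)(1-q_i)\phi_i\phi_i^\top.$$
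The Bayes risk for $\theta$ is $N\,\mathbb E(H^{-1})_{00}$. Therefore
$$\mathbb E(H^{-1})_{00}\le1+\frac{s^2}N\Big(\frac1{\rho_0}+\frac d{\rho_1}\Big).\tag{9}$$

Let $\varphi_i$ consist of coordinates $1,\dots,d$ of $\phi_i$. The off-diagonal block of $H$ is $\xi=N^{-1/2}\sum_i(I_i-q_i)\varphi_i$, and $\mathbb E|\xi|^2=d/N$. Let $\Delta'$ be the lower $d\times d$ block of $\Delta$. By independence and $\mathbb E(I_i-q_i)^3\le q_i(1-q_i)^2$,
$$\mathbb E[\xi^\top\Delta'\xi]=\frac1N\sum_i\mathbb E(I_i-q_i)^3\,(1-q_i)|\varphi_i|^4\le\frac{hd}N.$$

For any vector $z$ we have $(H^{-1})_{00}\ge2z_0-z^\top Hz$. Taking $z=(1,-\xi/(1+h+\rho_1))$ gives
$$\mathbb E(H^{-1})_{00}\ge1-\rho_0+\frac{d}{N(1+h+\rho_1)}.$$
Combine this with (9), using $\rho_0=s/\sqrt N$ and $\rho_1=(1+h)s/(1-s)$. The result is
$$2s\ge\frac d{(1+h)\sqrt N}(1-s)^2,$$
which proves (a).

**(b)** Here $h\sqrt N\to t$, so $h\to0$ and $1/N=o(h)$. Part (a) gives $\limsup\alpha^*\le\Phi(t)$. We construct a matching estimator.

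Put $\omega_i=q_i/(1-q_i)$ and $A_i=(I_i-q_i)/(1-q_i)$. Then $\mathbb EA_i=0$, $\mathbb EA_i^2=\omega_i$ and $\mathbb E[A_iZ_i]=v_i$. For a symmetric matrix $k$ with zero diagonal, define
$$T_k=\sum_jZ_j-\sum_{i,j}k_{ij}A_iZ_j=\sum_i\big[Z_i-A_i(kv)_i\big]-\sum_{i,j}k_{ij}A_i(Z_j-v_j).$$
It has mean $\theta$, and the last two sums are uncorrelated. With $y_i=v_i/\sqrt{\omega_i}$ and $\tilde k_{ij}=\sqrt{\omega_i\omega_j}\,k_{ij}$, we obtain
$$\operatorname{Var}T_k=S-2y^\top\tilde ky+|\tilde ky|^2+\sum_{i,j}k_{ij}^2(\omega_iS_j+v_iv_j).\tag{10}$$

The matrix $P_{ij}=\sqrt{\omega_i\omega_j}\,(1-q_i)(1-q_j)\phi_i^\top\phi_j$ is an orthogonal projection. Its range contains the unit vector $e=(\sqrt{\omega_i/N})_i$. We have $G=y^\top Py$ and $\theta=\sqrt N\,e^\top y$, and (2) gives $|y|^2\le S$.

Fix $s\in(s_t,1)$, and let $L=(1-s)P+s\,ee^\top$ and $l_{ij}=L_{ij}/\sqrt{\omega_i\omega_j}$. Then $|l_{ij}|\le h$. Since $L^2=(1-s)^2P+(1-(1-s)^2)ee^\top$,
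$$\sum_i\omega_il_{ij}^2=\frac{(L^2)_{jj}}{\omega_j}\le\min\{h,\ (1-s)^2h+1/N\}.$$
Let $Q_{ij}=\sqrt{\omega_i\omega_j}\,l_{ij}^2$. The Schur test with weights $\sqrt{\omega_i}$ gives $\|Q\|\le h$.

Choose $k_{ij}=l_{ij}+l_{ij}^2/2$ for $i\ne j$. Since $\max_i\omega_i\to0$, the matrix $\tilde k$ differs from $L+Q/2$ by a diagonal matrix of norm $o(h)$. Also $k_{ij}^2=l_{ij}^2(1+O(h))$ for $i\neq j$. Uniformly over reward laws,
$$\begin{aligned}
-2y^\top\tilde ky+|\tilde ky|^2&=-y^\top(2L-L^2)y-y^\top Qy+y^\top LQy+o(h)S,\\
\sum\nolimits_{i,j}k_{ij}^2v_iv_j&=y^\top Qy+o(h)S,\\
\sum\nolimits_{i,j}k_{ij}^2\omega_iS_j&\le\big((1-s)^2+o(1)\big)hS.
\end{aligned}$$
The terms $y^\top Qy$ cancel. Moreover,
$$2L-L^2=(1-s^2)P+s^2ee^\top,\qquad |y^\top LQy|\le h\sqrt{GS}\le\sqrt h\,G+h^{3/2}S.$$
Hence
$$\operatorname{Var}T_k\le\big[1+((1-s)^2+o(1))h\big]S-(1-s^2-\sqrt h)G-\frac{s^2\theta^2}N.$$

Take $\delta=s/\sqrt N$. Since $2s>t(1-s)^2$, the bracket is eventually at most $(1+\delta)^2$. By (3), the estimator $T_k/(n(1+\delta))$ then satisfies (1) with $\alpha=(1-s^2-\sqrt h)/(1+\delta)^2$, which tends to $1-s^2$. Letting $s\downarrow s_t$ completes the proof. ∎

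**The example of Section 3.5.** Here $\omega_i=1/(K-1)$ and $h=(d+1)/N$. The estimator is $T_k/(n(1+\delta))$, where $k_{ij}=(K-1)/(\nu-1)$ for distinct records of the same group and $k_{ij}=0$ otherwise. The matrix $\tilde k$ has eigenvalue $1$ on the range of $P$ and $-1/(\nu-1)$ on its complement. With $Y=|y|^2-G\le S-G$, formula (10) gives
$$\begin{aligned}\operatorname{Var}T_k&=S-G+\frac{K-1}{\nu-1}(S+G)+\Big(\frac2{\nu-1}-\frac{K-2}{(\nu-1)^2}\Big)Y\\&\le\Big(1+\frac{K+1}{\nu-1}\Big)S-\Big(1-\frac{K-3}{\nu-1}\Big)G.\end{aligned}$$
The stated value of $\alpha$ follows from (3) and (4).

### The Proof of Proposition 4.1

**(a)** Let $Y_i=Z_i-\lambda_iu_i$. If $J_i=1$, both $Z_i$ and $Z_i-u_i$ lie in $[-3W,3W]$, where $y\mapsto e^{-\eta y^2}$ is concave. If $J_i=0$, then $u_i=0$. In both cases, for $i>\tau$,
$$e^{\eta(Z_i^2-Y_i^2)}\ge1-\lambda_i+\lambda_ie^{\eta(L_i-L_{i-1})}=\frac{1+\gamma e^{\eta L_i}}{1+\gamma e^{\eta L_{i-1}}}.$$
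Multiplying over $i$ and taking logarithms gives
$$\sum_i(Y_i^2-Z_i^2)\le\min\big\{18W^2\gamma,\ -L_n+18W^2\log(1+1/\gamma)\big\}.$$
If $\tau<n$, then $W^2\le\sum_iZ_i^2$. If $\tau=n$, the left side is zero. Also $\sum_{i\le\tau}J_iZ_i^2\le2W^2$. So on every log,
$$\begin{aligned}\sum\nolimits_iY_i^2&\le(1+18\gamma)\sum\nolimits_iZ_i^2,\\ \sum\nolimits_iY_i^2&\le\sum\nolimits_i(Z_i-u_i)^2+2W^2+18W^2\log(1+1/\gamma).\end{aligned}\tag{11}$$

Each $\lambda_i$ depends only on earlier records, so $Y_i-V^\pi$ is a martingale difference sequence. Hence $n^2\operatorname{Var}\bar Y=\mathbb E\sum_iY_i^2-n(V^\pi)^2$. The same identity holds for $Z_i-u_i$.

Let $\sigma^2=\operatorname{Var}Z$. By Jensen's inequality and the definition of $\kappa_{\mathcal R}$, we have $(V^\pi)^2\le(1-\kappa_{\mathcal R})\mathbb EZ^2$. Thus $(V^\pi)^2\le\mathbb EZ^2\le\sigma^2/\kappa_{\mathcal R}$. The first line of (11) now gives
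$$n\,\mathrm{MSE}(\hat V_{\rm smw})\le\frac{\sigma^2+18\gamma\,\mathbb EZ^2+n\delta^2(V^\pi)^2}{(1+\delta)^2}\le\frac{1+2\delta}{(1+\delta)^2}\,\sigma^2\le\sigma^2.$$
The second line gives
$$n^2\operatorname{Var}\bar Y\le n^2\,\mathrm{MSE}(\hat V_{\rm dr}^W)+2W^2+18W^2\log(1+1/\gamma).\tag{12}$$
The squared bias is at most $\delta^2\le n^{-2}$, and $\log(1+1/\gamma)\ge\log19>3/2$. This proves the second bound.

For efficiency, we use the universal consistency theorem of Stone (1977). It provides regression estimates $\hat m_i$, built from the first $i-1$ records, such that $\mathbb E(\hat m_i-m)^2(x_i,a_i)\to0$ whenever $\mathbb EZ^2<\infty$.

Let $\hat\mu$ be $\hat m_i/w$ clipped to $[-1,1]$, and zero where $w=0$. Since $|m|\le w$, we have $|w\hat\mu-m|\le|\hat m_i-m|$. With $W=n^{1/4}$, orthogonality of martingale differences and dominated convergence give
$$n\,\mathbb E(\hat V_{\rm dr}^W-\hat V_*)^2\le\frac1n\sum_i\mathbb E(\hat m_i-m)^2(x_i,a_i)+\mathbb E\big[(1-J_1)(c_1^*)^2\big]\to0.$$
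By (12), $\limsup n\operatorname{Var}\bar Y\le\sigma_*^2$. Now apply Lemma A with $\zeta_i=\lambda_iu_i$.

**(b)** Let $T$ dominate IPW. Use the mixture from the proof of Theorem 3.2(b), with $\mathcal D_0$ and $\mathcal D_1$ the point masses at $(x,0)$ and $(x,r)$. Then $M=\beta$ and $e_i=0$, so (8) becomes
$$\mathbb E_tg^2+\frac{2\beta}n\,t(1-t)F'(t)\le0.$$
This forces $F(0)=F(1)=0$ and $\beta F'\le0$. Hence $F\equiv0$, and then $\mathbb E_tg^2=0$. So $T$ equals IPW on every log that is possible under $\mathcal D_{1/2}$.

Now fix an action $a$. Consider the point mass at context $x$ with reward $r_a$ for action $a$ and zero for the others. All of its logs are possible under $\mathcal D_{1/2}$, and $\hat V_*=V^\pi$. Therefore
$$n\,\mathbb E(T-\hat V_*)^2=\beta^2p(a|x)\big(1-p(a|x)\big)>0$$
for every $n$, which rules out efficiency. ∎
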